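# When Do Kernel Means Control Kernel Quantiles?

Claude

*Autonomous unpublished manuscript*

## Abstract

The supremum kernel quantile discrepancy (KQD) compares all quantiles of all unit-norm functions in a reproducing kernel Hilbert space, whereas the maximum mean discrepancy (MMD) compares only their means. The KQD is therefore at least as large as the MMD. We ask how much larger it has to be, and prove that:

(i) on a compact metrisable space $\mathcal X$, some continuous separating kernel satisfies $\mathrm{KQD}_p\le C\,\mathrm{MMD}^\theta$ if and only if $\theta\le 1/p$ and $\theta\dim\mathcal X<2$, where $\dim$ is topological dimension, and giving the MMD its own kernel does not enlarge this range;

(ii) $\mathrm{KQD}_1$ equals the MMD exactly when squared feature distances are effective resistances;

(iii) this characterisation is unstable, since the two can agree within a factor $1+\varepsilon$ for kernels arbitrarily far from all resistance kernels.

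As a consequence, for every fixed continuous kernel on a $d$-dimensional cube, the MMD test misses with $\varepsilon^{-d}$ samples some alternatives that a quantile test detects with $O(\varepsilon^{-2})$.

## 1. Introduction

A standard way to compare two distributions is to map the data into a reproducing kernel Hilbert space (RKHS) and measure the distance between the two means. This gives the maximum mean discrepancy (MMD; Gretton et al., 2012). Naslidnyk et al. (2025) proposed comparing directional quantiles in the RKHS instead, which leads to kernel quantile discrepancies (KQDs). They showed that quantiles distinguish every pair of distributions that means do, and strictly more pairs for kernels such as the polynomial ones.

That result leaves open what quantiles add when the kernel is already characteristic. On a compact space, both discrepancies then metrise weak convergence, and both are estimated at rate $n^{-1/2}$. As far as these properties go, the supremum KQD could be equivalent to an MMD, in which case its difficult optimisation over directions would be unnecessary. We determine when this happens, and how large the gap must be otherwise.

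Firstly, we show that the smallest possible gap is a topological invariant of the input space. Theorem 1 gives the exact set of Hölder exponents with which an MMD can control a supremum KQD, for every order $p$ and every compact metrisable space, endpoints included. Earlier obstructions of this type concern the Wasserstein distance and Hölder classes on Euclidean domains (Vayer and Gribonval, 2023; Pegoraro, 2026). Ours holds for a discrepancy with no curse of dimensionality, and requires no smoothness of the space or of either kernel.

Secondly, Theorem 2 identifies the kernels for which quantiles add nothing. They come from electrical networks, and include the Laplace kernel on the line. One might expect every kernel with nearly equal discrepancies to be close to one of these. Theorem 3 shows that this is false.

Finally, Corollary 1 turns the gap into a separation between the sample sizes of two-sample tests.

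## 2. Background

Let $\mathcal P_{\mathcal X}$ be the set of Borel probability measures on $\mathcal X$. For a kernel $k$ with RKHS $\mathcal H$, write $d_k(x,y)=\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}$ and $\kappa=\sup_x\sqrt{k(x,x)}$.

### 2.1 Kernel Discrepancies

**Means.** The MMD is
$$\mathrm{MMD}_k(P,Q)=\sup_{\|u\|_{\mathcal H}\le1}\int u\,\mathrm d(P-Q).$$

**Quantiles.** Let $\rho^\alpha_{u\#P}$ be the $\alpha$-quantile of the law $u\#P$ of $u(X)$, for $X\sim P$. For $p\ge1$ and uniformly weighted quantile levels, the supremum KQD of Naslidnyk et al. (2025) is
$$\mathrm{KQD}_{k,p}(P,Q)=\sup_{\|u\|_{\mathcal H}\le1}\Big(\int_0^1|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}|^p\,\mathrm d\alpha\Big)^{1/p}=\sup_{\|u\|_{\mathcal H}\le1}W_p(u\#P,u\#Q).$$
It coincides with the kernel max-sliced Wasserstein distance (Wang et al., 2022). The expected KQD (e-KQD) replaces the supremum by an average over a probability measure $\gamma$ on the unit sphere.

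By Kantorovich–Rubinstein duality,
$$\mathrm{KQD}_{k,1}(P,Q)=\sup_{\|u\|_{\mathcal H}\le1}\ \sup_{\mathrm{Lip}(\varphi)\le1}\int\varphi\circ u\,\mathrm d(P-Q).\tag{1}$$
Hence $\mathrm{MMD}_k\le\mathrm{KQD}_{k,1}\le\mathrm{KQD}_{k,p}$.

Wang et al. (2025) show that computing $\mathrm{KQD}_{k,2}$ is NP-hard. They also prove, in their Section 3, that for a bounded kernel on a subset of Euclidean space the empirical measure $P_n$ satisfies
$$\mathrm{KQD}_{k,1}(P_n,P)\le C(\delta)\,\kappa\,n^{-1/2}\quad\text{with probability at least }1-\delta,\tag{2}$$
where $C(\delta)$ depends only on $\delta$.

### 2.2 Inverse Bounds and Networks

**Inverse bounds.** Vayer and Gribonval (2023) study inequalities $W_p\le C\,\mathrm{MMD}^\theta$ on domains in $\mathbb R^d$, and show that $\theta\le1/p$ and $\theta\le2/d$ are necessary. The second condition comes from the slow empirical convergence of $W_p$, an argument that (2) rules out for the KQD.

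Pegoraro (2026) determines the attainable inverse bounds for Hölder test functions and Lipschitz feature maps on a Euclidean ball. Niles-Weed and Shkrob (2026) and Zighem (2026) give sharp exponents between Wasserstein distances and their linearly sliced versions. These works bound distances defined by large classes of test functions, while (1) involves only ridge functions of the features.

**Resistance kernels.** For a finite $F\subseteq\mathcal X$, let $G_F$ be the centred Gram matrix of $k$ on $F$. We call $k$ a *resistance kernel* if, for every $F$, the pseudo-inverse $G_F^+$ is the Laplacian of a connected graph with non-negative edge weights. Equivalently, $d_k^2$ is a resistance metric in the sense of Kigami (2001).

**Dimension.** We write $\dim\mathcal X\in\{0,1,\dots,\infty\}$ for the topological (covering) dimension (Hurewicz and Wallman, 1941). It equals $d$ for $[0,1]^d$ and for $d$-dimensional manifolds.

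## 3. Comparing Kernel Quantiles with Kernel Means

Throughout, we make the following assumption on the input space.

**Assumption 1.** $\mathcal X$ is compact and metrisable, with at least two points.

For the kernel, we use the condition under which Naslidnyk et al. (2025) show that the KQD is a metric.

**Assumption 2.** The kernel $k$ is continuous, and $d_k(x,y)>0$ whenever $x\ne y$.

### 3.1 The Optimal Exponent

Our main result describes all power-type bounds of quantiles by means.

**Theorem 1 (Optimal Exponent).** *For $p\ge1$ and $\theta>0$, the following are equivalent.*

*(a) $\theta\le1/p$ and $\theta\dim\mathcal X<2$.*

*(b) There are a kernel $k$ satisfying Assumption 2 and a constant $C$ such that $\mathrm{KQD}_{k,p}\le C\,\mathrm{MMD}_k^{\theta}$ on $\mathcal P_{\mathcal X}\times\mathcal P_{\mathcal X}$.*

*(c) There are a kernel $k$ satisfying Assumption 2, a continuous kernel $k'$ and a constant $C$ such that $\mathrm{KQD}_{k,p}\le C\,\mathrm{MMD}_{k'}^{\theta}$ on $\mathcal P_{\mathcal X}\times\mathcal P_{\mathcal X}$.*

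In dimension two or more, no such KQD is bounded by a multiple of a continuous-kernel MMD. In infinite dimension, no positive power of the MMD suffices. The bound $\mathrm{KQD}_{k,p}^p\le C\,\mathrm{MMD}_k$ is attainable exactly when $\dim\mathcal X<2p$.

The proof is in Appendix A.2. To construct the kernel in (b), we embed $\mathcal X$ in a union of tori glued along grids, and average Sobolev energies over the tori. Necessity rests on the next result, proven in Appendix A.1.

**Proposition 1 (Alternatives Hidden from Every MMD).** *Suppose $\dim\mathcal X\ge d\ge1$ and Assumption 2 holds. There are $c,C>0$ and probability measures $Q$ and $P_\xi\le2Q$, for $\xi\in\mathbb Z^d$, with the following properties. As $|\xi|\to\infty$, $P_\xi\to Q$ weakly. For all large $|\xi|$,*
$$\mathrm{KQD}_{k,1}(P_\xi,Q)\ge c/|\xi|.$$
*For every continuous kernel $k'$,*
$$\sum_{\xi\in\mathbb Z^d}\mathrm{MMD}^2_{k'}(P_\xi,Q)\le C\sup_xk'(x,x).$$

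The measures and constants do not depend on $k'$. The alternatives are plane waves in feature space, a device that Barron (1993) used to separate ridge functions from linear approximation. Since $\sum_{\xi\ne0}|\xi|^{-d}=\infty$, for each $k'$ there is a sequence $|\xi_j|\to\infty$ such that $P^{(j)}=P_{\xi_j}$ and $\varepsilon_j=c/|\xi_j|$ satisfy
$$\mathrm{KQD}_{k,1}(P^{(j)},Q)\ge\varepsilon_j,\qquad\mathrm{MMD}_{k'}(P^{(j)},Q)=o(\varepsilon_j^{d/2}).\tag{3}$$

The supremum over directions is essential here.

**Connection 1 (Expected KQD).** *Under Assumption 2, for any $\gamma$,*
$$\text{e-KQD}_1\le\sqrt{2\kappa}\,\mathrm{MMD}_{k'},\qquad k'(x,y)=\kappa+\mathbb E_{u\sim\gamma}\min\{u(x),u(y)\}.$$

This is a form of the familiar link between sliced Cramér distances and energy distances (Baringhaus and Franz, 2004); see Appendix A.5. Combined with (3), it shows that every $\gamma$ has alternatives with supremum KQD at least $\varepsilon_j$ and $\text{e-KQD}_1=o(\varepsilon_j^{d/2})$.

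### 3.2 Equality and Near-Equality

We next describe the kernels for which the gap closes completely.

**Theorem 2 (Equality).** *Under Assumption 2, $\mathrm{KQD}_{k,1}=\mathrm{MMD}_k$ on $\mathcal P_{\mathcal X}\times\mathcal P_{\mathcal X}$ if and only if $k$ is a resistance kernel.*

The proof, in Appendix A.3, reduces the statement by duality to the contraction criterion of Beurling and Deny (1958). Examples can be read off from (1). Each of the following squared norms can only decrease when $u$ is composed with a 1-Lipschitz $\varphi$ with $\varphi(0)=0$:

- $\frac12\int(u^2+u'^2)$, for the Laplace kernel $e^{-|x-y|}$ on the line;
- $\int u'^2$, for the Brownian kernel $\min\{x,y\}$;
- $u^\top(I+L)u$, for the kernel $(I+L)^{-1}$ on a graph with Laplacian $L$.

For these kernels, the kernel max-sliced 1-Wasserstein distance has a closed form.

Resistance forms have been associated with topologically one-dimensional spaces before (Hinz and Teplyaev, 2015). One could therefore hope to explain the case $p=\theta=1$ of Theorem 1(b) by showing that $\mathrm{KQD}_{k,1}\le C\,\mathrm{MMD}_k$ makes $k$ equivalent to a resistance kernel. This fails for every $C>1$.

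To state the result, let $\Delta(k)$ be the infimum of all $K$ such that $\mathrm{MMD}_{k'}\le\mathrm{MMD}_k\le K\,\mathrm{MMD}_{k'}$ for some resistance kernel $k'$.

**Theorem 3 (Instability).** *There are absolute constants $c>0$ and $N_0$ such that, for every $\varepsilon\in(0,1]$ and $N\ge N_0$, some strictly positive definite kernel $k$ on $N$ points satisfies*
$$\mathrm{MMD}_k\le\mathrm{KQD}_{k,1}\le(1+\varepsilon)\,\mathrm{MMD}_k,\qquad\Delta(k)\ge c\,\varepsilon\sqrt{\log N}.$$
*There is also a pair $(\mathcal X,k)$ satisfying Assumptions 1 and 2 with the same two-sided bound and $\Delta(k)=\infty$.*

In analytic terms, a quadratic form that no contraction increases by more than a factor $(1+\varepsilon)^2$ need not be comparable to any Dirichlet form. The finite example is a polynomial kernel with a ridge term, on a random subset of the hypercube. It was suggested by the use of codes in the non-embeddability results of Khot and Naor (2006). The proof is in Appendix A.4.

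## 4. Two-Sample Testing

Consider testing $P=Q$ at level $\alpha\in(0,1)$, given $n$ independent observations from each distribution. By an *MMD test* we mean a test that rejects when $\mathrm{MMD}_{k'}(P_n,Q_n)$ exceeds a deterministic threshold. The threshold may be calibrated with full knowledge of $Q$.

**Corollary 1 (Sample-Size Separation).** *Let $\mathcal X$ be a compact subset of Euclidean space with $\dim\mathcal X\ge d\ge1$. Let $k$ satisfy Assumption 2, let $k'$ be any continuous kernel, and take $P^{(j)},Q,\varepsilon_j$ from (3).*

*(a) A level-$\alpha$ test based on $\mathrm{KQD}_{k,1}(P_n,Q_n)$ has power at least $1-\alpha$ against $(P^{(j)},Q)$ once $n\ge C_\alpha\kappa^2\varepsilon_j^{-2}$, where $C_\alpha$ depends only on $\alpha$.*

*(b) If $n_j\to\infty$ and $n_j=O(\varepsilon_j^{-d})$, then any MMD tests with $n_j$ observations and level $\alpha$ at $(Q,Q)$ have power at most $\alpha+o(1)$ against $(P^{(j)},Q)$.*

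The separation is polynomial for $d\ge3$. It holds even when the quantile test uses the linear kernel and the MMD test uses a characteristic one. The proof is in Appendix A.5.

## 5. Discussion and Future Work

Kernel quantiles can reduce exactly to kernel means, but only on spaces of dimension at most one. In higher dimension the supremum KQD is stronger than every continuous-kernel MMD along some alternatives, and the smallest possible gap is set by the topological dimension.

Several questions remain. We have not proved a matching upper bound in Theorem 3, so $\sqrt{\log N}$ may not be the worst growth. Corollary 1 covers fixed kernels and deterministic thresholds, and does not address kernels learned from the data. It also ignores the cost of the supremum. Since Connection 1 shows that averaging loses the gap, it would be useful to know whether a tractable relaxation of the supremum retains it.

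## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* 88.

Barlow, M. T. and Evans, S. N. (2004). Markov processes on vermiculated spaces. In *Random Walks and Geometry*. De Gruyter.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Beurling, A. and Deny, J. (1958). Espaces de Dirichlet I. Le cas élémentaire. *Acta Math.* 99.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.

Hinz, M. and Teplyaev, A. (2015). Local Dirichlet forms, Hodge theory, and the Navier–Stokes equations on topologically one-dimensional fractals. *Trans. Amer. Math. Soc.* 367.

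Hurewicz, W. (1933). Über Abbildungen von endlichdimensionalen Räumen auf Teilmengen Cartesischer Räume. *Sitzungsber. Preuss. Akad. Wiss.*

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334.

Kigami, J. (2001). *Analysis on Fractals*. Cambridge University Press.

Laakso, T. J. (2000). Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geom. Funct. Anal.* 10.

Naslidnyk, M., Chau, S. L., Briol, F.-X., and Muandet, K. (2025). Kernel quantile embeddings and associated probability metrics. *ICML*. arXiv:2505.20433.

Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

Pasynkov, B. A. (1965). Partial topological products. *Trans. Moscow Math. Soc.* 13.

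Pegoraro, M. (2026). Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter.

Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR* 24.

Wang, J., Boedihardjo, M., and Xie, Y. (2025). Statistical and computational guarantees of kernel max-sliced Wasserstein distances. *ICML*. arXiv:2405.15441.

Wang, J., Gao, R., and Xie, Y. (2022). Two-sample test with kernel projected Wasserstein distance. *AISTATS*.

Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

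---

# Supplementary Material

## A. Proof of Theoretical Results

We use two reductions throughout.

- **Restriction.** The unit ball of a restricted kernel consists of the restrictions of the original unit ball (Aronszajn, 1950). Discrepancies between measures on a subset therefore depend only on the restricted kernel.
- **Finite support.** For a continuous kernel, the MMD and KQD are pseudometrics bounded by the $p$-Wasserstein distance with cost $d_k$. They are thus weakly continuous, and inequalities between them need only be checked on finitely supported measures.

### A.1 Proof of Proposition 1

We first find $d$ directions along which the features fill a set of positive volume. The argument is classical in dimension theory.

**Lemma 1.** *Under Assumption 2, if $\dim\mathcal X\ge d$, there are $u_1,\dots,u_d\in\mathcal H$ such that $(u_1,\dots,u_d)(\mathcal X)$ has positive Lebesgue measure.*

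*Proof.* The space $\mathcal H$ is separable, and a dense sequence $(u_i)$ separates points. Suppose that $u_I(\mathcal X)$ is Lebesgue-null for every set $I$ of $d$ indices, where $u_I=(u_i)_{i\in I}$.

Draw $t_i$ independently and uniformly from $[0,1]$. Almost surely, $t_I+q\notin u_I(\mathcal X)$ for all such $I$ and all $q\in\mathbb Q^I$. For such $t$, the map $x\mapsto(u_i(x)-t_i)_i$ embeds $\mathcal X$ in the set of real sequences with at most $d-1$ rational entries.

Let $Z_j$ be the set of sequences with exactly $j$ rational entries. Fixing the positions and values of these entries writes $Z_j$ as a countable union of relatively closed sets. Each is homeomorphic to the zero-dimensional space $(\mathbb R\setminus\mathbb Q)^{\mathbb N}$. By the countable closed sum theorem, $\dim Z_j=0$. A union of $d$ zero-dimensional subspaces of a separable metric space has dimension at most $d-1$. (Both facts are in Hurewicz and Wallman, 1941, Chapters II–III.) Hence $\dim\mathcal X\le d-1$, a contradiction. ∎

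*Proof of Proposition 1.* Rescale $U=(u_1,\dots,u_d)$ so that $E=U(\mathcal X)\subseteq[-\frac12,\frac12]^d$, and let $\lambda>0$ be the volume of $E$. A continuous surjection between compact metric spaces has a Borel section, so there is $Q\in\mathcal P_{\mathcal X}$ with $U\#Q$ uniform on $E$. Define
$$e_\xi=\cos(2\pi\,\xi\cdot U),\qquad P_\xi=\Big(1+\tfrac12\big(e_\xi-\mathbb E_Qe_\xi\big)\Big)Q.$$
The density lies in $[0,2]$, and $\int f\,\mathrm d(P_\xi-Q)=\frac12\mathrm{Cov}_Q(f,e_\xi)$.

**Bounding the KQD.** With $A^2=\sum_i\|u_i\|_{\mathcal H}^2$, we have $\|\xi\cdot U\|_{\mathcal H}\le A|\xi|$. Thus $e_\xi$ is a $2\pi A|\xi|$-Lipschitz function of an element of the unit ball, and (1) gives
$$\mathrm{KQD}_{k,1}(P_\xi,Q)\ge\frac{\mathrm{Var}_Q(e_\xi)}{4\pi A|\xi|}.$$
By the Riemann–Lebesgue lemma, $\mathrm{Var}_Q(e_\xi)\to\frac12$ as $|\xi|\to\infty$.

**Bounding the MMD.** For $f\in L^2(Q)$, let $\bar f(U)=\mathbb E_Q[f\mid U]-\mathbb E_Qf$. Then $\mathrm{Cov}_Q(f,e_\xi)$ is the real part of the $\xi$-th Fourier coefficient of $\lambda^{-1}\bar f\,\mathbf 1_E$. By Parseval's identity and Jensen's inequality,
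$$\sum_\xi\Big(\int f\,\mathrm d(P_\xi-Q)\Big)^2\le\frac1{4\lambda^2}\int_E\bar f^2\le\frac1{4\lambda}\int f^2\,\mathrm dQ.\tag{4}$$
In particular, $P_\xi\to Q$ weakly.

Now sum (4) over an orthonormal basis $(f_i)$ of the RKHS of $k'$. The left side becomes $\sum_\xi\mathrm{MMD}^2_{k'}(P_\xi,Q)$. Since $\sum_if_i(x)^2=k'(x,x)$, the claim holds with $C=1/(4\lambda)$. ∎

### A.2 Proof of Theorem 1

The implication (b) ⇒ (c) is immediate.

**(c) ⇒ (a).** Take $x\ne y$, $P=\delta_x$ and $Q=(1-t)\delta_x+t\delta_y$. Then $\mathrm{KQD}_{k,p}=t^{1/p}d_k(x,y)$ and $\mathrm{MMD}_{k'}=t\,d_{k'}(x,y)$. Letting $t\to0$ gives $\theta\le1/p$.

Next, let $d$ be any integer with $1\le d\le\dim\mathcal X$. For the measures of Proposition 1, (c) implies $\mathrm{MMD}^2_{k'}(P_\xi,Q)\ge c'|\xi|^{-2/\theta}$ for large $|\xi|$. These terms are summable over $\mathbb Z^d$, so $2/\theta>d$.

The remaining implication, (a) ⇒ (b), needs four lemmas. For $r>1$ and $q=\lceil r\rceil$, let $\|\varphi\|_{C^r}$ be the sum of the supremum norms of $\varphi,\dots,\varphi^{(q-1)}$ and the $(r-q+1)$-Hölder seminorm of $\varphi^{(q-1)}$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, write
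$$|v|_s^2=\sum_{\xi\in\mathbb Z^d}|\xi|^{2s}|\hat v(\xi)|^2,\qquad\|v\|^2_{H^s}=\|v\|_2^2+|v|_s^2.$$

The first lemma is a version of Rio's (2009) comparison between Wasserstein and Zolotarev distances.

**Lemma 2.** *Let $r>1$, and let $\mu,\nu$ be finitely supported probability measures on $[-A,A]$. There is $\varphi$ with $\|\varphi\|_{C^r}\le C(r,A)$ and $W_r^r(\mu,\nu)\le\int\varphi\,\mathrm d(\mu-\nu)$.*

*Proof.* Let $F,G$ be the distribution functions of $\mu,\nu$. Let $(a_j,b_j)$ be the maximal open intervals on which $G-F$ has a constant non-zero sign $\sigma_j$. Define $\varphi(-A)=0$ and
$$\varphi'(t)=\sigma_j\Big(\frac{(t-a_j)(b_j-t)}{b_j-a_j}\Big)^{r-1}\quad\text{on }(a_j,b_j),$$
with $\varphi'=0$ elsewhere.

On an interval of length $L$, this is a translate of $\pm L^{r-1}\beta(\cdot/L)$, where $\beta(t)=(t(1-t))_+^{r-1}$. The derivative $\beta^{(q-2)}$ is $(r-q+1)$-Hölder on $\mathbb R$, and the rescaling preserves that seminorm. Summing pieces that live on disjoint intervals at most doubles it. Since $L\le 2A$, we get $\|\varphi\|_{C^r}\le C(r,A)$.

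Let $(X,Y)$ be the quantile coupling, and let $I$ be the open interval between $X$ and $Y$. Then $\Pr[t\in I]=|F(t)-G(t)|$ for almost every $t$, so
$$\int\varphi\,\mathrm d(\mu-\nu)=\int\varphi'\,(G-F)=\mathbb E\int_I|\varphi'|.$$
The sign of $G-F$ is constant and non-zero on $I$, so $I$ lies in one $(a_j,b_j)$. Hence $|\varphi'(t)|\ge(\frac12\mathrm{dist}(t,\partial I))^{r-1}$ on $I$, and $\int_I|\varphi'|\ge c_r|X-Y|^r$. Dividing $\varphi$ by $c_r$ finishes the proof. ∎

The second lemma is a composition estimate of a standard kind (Runst and Sickel, 1996). What matters for us is that it is linear in $|v|_s$.

**Lemma 3.** *Let $r>\max\{1,s\}$ with $s>0$. If $\|\varphi\|_{C^r}\le1$ and $\|v\|_\infty\le A$, then $|\varphi\circ v|_s\le C(r,s,d,A)\,(1+|v|_s)$.*

*Proof.* Let $\Delta_hv=v(\cdot+h)-v$. Since $q>s$, Parseval's identity gives
$$|v|_s^2=c\int_{\mathbb R^d}\|\Delta_h^qv\|_2^2\,|h|^{-d-2s}\,\mathrm dh.\tag{5}$$
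Expand $\varphi$ to order $q-1$ around $v(t)$. The Taylor polynomial has coefficients bounded in terms of $A$ and $r$, so
$$|\Delta_h^q(\varphi\circ v)(t)|\le C\sum_{a=1}^{q-1}|\Delta^q_h(v^a)(t)|+C\sum_{i=1}^q|\Delta_{ih}v(t)|^r.$$

We insert this in (5) and use two standard facts (Bahouri et al., 2011, Chapter 2; both hold equally on the torus). The first sum is controlled by the product estimate $\|v^a\|_{H^s}\le C\|v\|_\infty^{a-1}\|v\|_{H^s}$.

For the second sum, let $v_j$ be the Littlewood–Paley pieces of $v$, which satisfy $\|v_j\|_\infty\le C\|v\|_\infty$. As $0<s/r<1$, the difference characterisation of the Besov space $B^{s/r}_{2r,2r}$ gives
$$\int_{\mathbb R^d}\frac{\|\Delta_hv\|_{2r}^{2r}}{|h|^{d+2s}}\,\mathrm dh\le C\sum_j2^{2js}\|v_j\|_{2r}^{2r}\le CA^{2r-2}\sum_j2^{2js}\|v_j\|_2^2\le C\|v\|_{H^s}^2.$$
Finally, $\|v\|_{H^s}\le A+|v|_s$. ∎

We now place $\mathcal X$ inside a union of tori. The space below is a partial product in the sense of Pasynkov (1965). For $d=1$, the space and its energy are of the type studied by Laakso (2000) and Barlow and Evans (2004).

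**Lemma 4.** *Let $\dim\mathcal X\le d$ with $d\ge1$, and let $\eta>0$. There are smooth functions $b_l:\mathbb T^d\to[-1,1]$, for $l\ge1$, such that every point is within $2^{-l/\eta}$ of a zero of $b_l$, and $\mathcal X$ is homeomorphic to a subset of*
$$\mathcal Y=\{(t,y)\in\mathbb T^d\times[-1,1]^{\mathbb N}:\ |y_l|=|b_l(t)|\text{ for all }l\}.$$

*Proof.* By a theorem of Hurewicz (1933), a compact metric space of dimension at most $d$ has a continuous map into $[0,1]^d$ whose fibres have dimension at most zero. Embedding the cube in the torus gives such a map $f:\mathcal X\to\mathbb T^d$.

**Local signs.** Let $A,B\subseteq\mathcal X$ be disjoint closed sets. We claim there is $\delta>0$ such that, for every $O\subseteq\mathbb T^d$ of diameter less than $\delta$, some continuous $\sigma:f^{-1}(O)\to\{\pm1\}$ equals $1$ at points of $A$ and $-1$ at points of $B$.

Each fibre $f^{-1}(t)$ splits into disjoint compact sets $F_+$ and $F_-$, with $F_+$ missing $B$ and $F_-$ missing $A$. Take disjoint open neighbourhoods of $A\cup F_+$ and $B\cup F_-$. By compactness, their union contains $f^{-1}(O_t)$ for some open $O_t\ni t$. A Lebesgue number of the cover $(O_t)$ serves as $\delta$.

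**The embedding.** Choose pairs $(A_j,B_j)_{j\ge1}$ of disjoint closed sets such that any $x\ne x'$ satisfy $x\in A_j$ and $x'\in B_j$ for some $j$. Assign to each $j$ a block of $d+1$ consecutive indices $l$, with functions
$$b_l(t)=\prod_{i=1}^d\sin\Big(2\pi n_jt_i-\frac{\pi a}{d+1}\Big),\qquad a=0,\dots,d.$$
The set $\{b_l\ne0\}$ is a disjoint union of open cubes of side $1/(2n_j)$. Take the integer $n_j$ so large that, throughout the block, these cubes have diameter less than both $\delta(A_j,B_j)$ and $2^{-l/\eta}$. Each coordinate $t_i$ produces a zero for at most one value of $a$. So at every $t$, some $b_l$ in the block is non-zero.

Define $\sigma_l$ on $f^{-1}\{b_l\ne0\}$ cube by cube, using the claim for $(A_j,B_j)$. Set $g_l=\sigma_l\cdot(b_l\circ f)$ there, and $g_l=0$ elsewhere. Each $g_l$ is continuous, and $(f,g_1,g_2,\dots)$ maps $\mathcal X$ into $\mathcal Y$.

Suppose $x\ne x'$ and $f(x)=f(x')=t$. Pick $j$ with $x\in A_j$ and $x'\in B_j$, and pick $l$ in its block with $b_l(t)\ne0$. Then $g_l(x)=-g_l(x')\ne0$. The map is therefore injective, and it is an embedding by compactness. ∎

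Equip $\Omega=\{\pm1\}^{\mathbb N}$ with the uniform product measure. The map $\pi(t,\omega)=(t,(\omega_lb_l(t))_l)$ is a continuous surjection from $\mathbb T^d\times\Omega$ onto $\mathcal Y$. Fix $z_0\in\mathcal Y$ and define
$$\mathcal E(u)=\mathbb E_\omega\big|u(\pi(\cdot,\omega))\big|_s^2,\qquad\mathcal H=\{u\in C(\mathcal Y):\mathcal E(u)<\infty\},\qquad\|u\|_{\mathcal H}^2=u(z_0)^2+\mathcal E(u).$$

**Lemma 5.** *If $0<\eta<\min\{1,s-d/2\}$, then $\mathcal H$ is an RKHS on $\mathcal Y$ whose kernel satisfies Assumption 2.*

*Proof.* Let $\|u\|_{\mathcal H}\le1$ and $V=u\circ\pi$. Let $V_l(t,\omega)$ be the conditional expectation of $V(t,\cdot)$ given $\omega_1,\dots,\omega_l$. By Jensen's inequality, $|V_l(\cdot,\omega)|_s^2\le2^l$. The Sobolev embedding then gives
$$|V_l(t,\omega)-V_l(t',\omega)|\le C\,2^{l/2}|t-t'|^\eta.\tag{6}$$

If $b_l(t)=0$, then $V(t,\omega)$ does not depend on $\omega_l$, so $V_l(t,\omega)=V_{l-1}(t,\omega)$. Every point is within $2^{-l/\eta}$ of such a $t$, so (6) yields $\|V_l-V_{l-1}\|_\infty\le C2^{-l/2}$. Since $V$ is uniformly continuous, $V_l\to V$ uniformly, and
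$$\|V-V_l\|_\infty\le C2^{-l/2}\qquad(l\ge0).\tag{7}$$

The constants do not depend on $u$, and $V_l$ depends on only $l$ signs. By (6), (7) and $|u(z_0)|\le1$, the functions $V$ form a bounded equicontinuous family. As $u\mapsto V$ preserves supremum norms, the Arzelà–Ascoli theorem shows that the unit ball of $\mathcal H$ is totally bounded in $C(\mathcal Y)$. It is therefore bounded and equicontinuous.

In particular, point evaluations are bounded. A Cauchy sequence in $\mathcal H$ converges uniformly, and then also in $\mathcal H$ by Fatou's lemma. So $\mathcal H$ is an RKHS. Its kernel is continuous because $d_k(z,z')=\sup_{\|u\|_{\mathcal H}\le1}|u(z)-u(z')|$. It separates points because $\mathcal H$ contains $\cos2\pi t_i$, $\sin2\pi t_i$ and every coordinate $y_l$. ∎

**(a) ⇒ (b).** Put $r=1/\theta\ge p$ and $d=\max\{1,\dim\mathcal X\}$, so that $r>d/2$. It suffices to prove $\mathrm{KQD}_{k,r}^r\le C\,\mathrm{MMD}_k$ on $\mathcal Y$ for the kernel of Lemma 5, with a suitable $s$ and any admissible $\eta$. We can then restrict $k$ to $\mathcal X$ and use $\mathrm{KQD}_{k,p}\le\mathrm{KQD}_{k,r}$.

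*Case $d=1$.* Take $s=1$. For 1-Lipschitz $\varphi$ we have $\mathcal E(\varphi\circ u)\le\mathcal E(u)$, so $\|\varphi\circ u-\varphi(u(z_0))\|_{\mathcal H}\le\|u\|_{\mathcal H}$. By (1),
$$\mathrm{KQD}_{k,r}^r\le(2\kappa)^{r-1}\,\mathrm{KQD}_{k,1}=(2\kappa)^{r-1}\,\mathrm{MMD}_k.$$

*Case $d\ge2$.* Here $r>1$. Take $s\in(d/2,r)$. Let $P,Q$ be finitely supported and $\|u\|_{\mathcal H}\le1$, so that $\|u\|_\infty\le\kappa$. Let $\varphi$ be given by Lemma 2 for $u\#P$ and $u\#Q$. Apply Lemma 3 to each $u(\pi(\cdot,\omega))$, square, and average over $\omega$. This gives $\|\varphi\circ u\|_{\mathcal H}\le C$, with $C$ independent of $u$, $P$ and $Q$. Therefore
$$W_r^r(u\#P,u\#Q)\le\int\varphi\circ u\,\mathrm d(P-Q)\le C\,\mathrm{MMD}_k(P,Q).$$
Taking the supremum over $u$ completes the proof. ∎

### A.3 Proof of Theorem 2

For $f:\mathcal X\to\mathbb R$, define
$$[f]_k=\min\{\|u\|_{\mathcal H}:u\in\mathcal H,\ u-f\text{ is constant}\},$$
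with $[f]_k=\infty$ if there is no such $u$.

Suppose $\mathcal X$ is finite, with centred Gram matrix $G$. Then $[f]_k^2=f^\top G^+f$ when $f\in\mathrm{range}(G)+\mathbb R\mathbf 1$, and $[f]_k=\infty$ otherwise. Equivalently,
$$[f]_k=\sup\{\sigma^\top f:\ \sigma^\top\mathbf 1=0,\ \sigma^\top G\sigma\le1\}.\tag{8}$$

**Lemma 6.** *If $[\varphi\circ f]_k\le C[f]_k$ for all $f$ and all 1-Lipschitz $\varphi$, then $\mathrm{KQD}_{k,1}\le C\,\mathrm{MMD}_k$. For finite $\mathcal X$, the converse holds.*

*Proof.* The first claim follows from (1). For the converse, note that every zero-sum vector $\sigma$ is a multiple of some $P-Q$, and that $\mathrm{MMD}^2_k(P,Q)=(P-Q)^\top G(P-Q)$. If $[f]_k\le1$, then (1) gives $\sigma^\top(\varphi\circ f)\le C(\sigma^\top G\sigma)^{1/2}$. By (8), $[\varphi\circ f]_k\le C$. Rescaling $f$ and $\varphi$ gives the general case. ∎

*Proof of Theorem 2.* By the two reductions, we may assume $\mathcal X$ is finite. If $k$ is a resistance kernel, then
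$$[f]_k^2=\sum_{\{x,y\}}c_{xy}\,(f(x)-f(y))^2,\qquad c_{xy}\ge0,\tag{9}$$
and Lemma 6 applies with $C=1$.

Conversely, suppose the two discrepancies are equal, so that $[\varphi\circ f]_k\le[f]_k$. By Assumption 2, some $u\in\mathcal H$ is injective, since $\mathcal H$ is not a finite union of proper subspaces. Every function on $\mathcal X$ is a Lipschitz function of $u$, so $[\cdot]_k$ is everywhere finite. Hence the null space of $L=G^+$ consists exactly of the constants.

Taking $f=\mathbf 1_x-\mathbf 1_y$ and $\varphi=|\cdot|$ gives
$$4L_{xy}=[\,|f|\,]_k^2-[f]_k^2\le0\qquad(x\ne y).$$
So $L$ is the Laplacian of a connected graph with non-negative weights. ∎

### A.4 Proof of Theorem 3

Let $m=\lceil20\log N\rceil$. On $\{\pm1\}^m$ with the uniform measure, let $\chi_S$ be the Walsh functions, and write $x^{(i)}$ for $x$ with its $i$-th sign flipped. Set
$$\mathcal D(g)=\sum_S|S|\,\hat g(S)^2=\frac14\sum_{i=1}^m\mathbb E\big(g(x)-g(x^{(i)})\big)^2.$$
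The second expression shows that $\mathcal D(\varphi\circ g)\le\mathcal D(g)$ for 1-Lipschitz $\varphi$.

Let $\mathcal V$ be the space of polynomials of degree at most $T=\lfloor c_0m\rfloor$, and let $\Pi$ be the orthogonal projection onto it. Choose the absolute constant $c_0>0$ so small that $R=\dim\mathcal V\le e^{m/200}$. Define
$$\mathcal B=\{g\in\mathcal V:\hat g(\emptyset)=0,\ \mathcal D(g)\le1\},$$
$$\mathcal R=\{(I-\Pi)(\varphi\circ g):\ g\in\mathcal B,\ \mathrm{Lip}(\varphi)\le1,\ \varphi(0)=0\}.$$
For an $N$-point subset $\mathcal X$ of the cube, write $\|f\|_{\mathcal X}^2=N^{-1}\sum_{x\in\mathcal X}f(x)^2$.

**Lemma 7.** *For large $N$, there is an $N$-point set $\mathcal X\subseteq\{\pm1\}^m$ with pairwise Hamming distances at least $m/4$, such that $\|h\|_{\mathcal X}\le3/\sqrt T$ for all $h\in\mathcal R$.*

*Proof.* Draw $N$ points independently and uniformly. By Hoeffding's inequality, the distance condition fails with probability at most $N^2e^{-m/8}$, which tends to zero.

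On $\mathcal V$ we have $\|\cdot\|_\infty\le\sqrt R\,\|\cdot\|_2$, and every $g\in\mathcal B$ has $\|g\|_2\le1$. Hence each $h=(I-\Pi)(\varphi\circ g)$ in $\mathcal R$ satisfies
$$\|h\|_2^2\le\frac{\mathcal D(\varphi\circ g)}{T}\le\frac1T,\qquad\|h\|_\infty\le\|\varphi\circ g\|_\infty+\sqrt R\,\|\varphi\circ g\|_2\le2\sqrt R.$$

In supremum norm, $\mathcal B$ contains a $\frac1{4R}$-net of size at most $(1+8R^{3/2})^R$. The admissible $\varphi$, restricted to $[-\sqrt R,\sqrt R]$, contain a $\frac1{4R}$-net of size $\exp(O(R^{3/2}))$, made of piecewise linear functions. The operator $I-\Pi$ has norm at most $2\sqrt R$ on $L^\infty$. So $\mathcal R$ contains an $R^{-1/2}$-net of size $\exp(O(R^{3/2}))$.

For each $h$ in this net, Hoeffding's inequality and $T\le R$ give
$$\Pr\big[\|h\|^2_{\mathcal X}>2/T\big]\le\exp\big(-N/(8R^4)\big).$$
Since $N\ge R^9$ for large $N$, the union bound over the net tends to zero. Outside the exceptional event, every $h\in\mathcal R$ has $\|h\|_{\mathcal X}\le\sqrt{2/T}+R^{-1/2}\le3/\sqrt T$. ∎

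*Proof of Theorem 3.* Take $\mathcal X$ from Lemma 7, put $M=\varepsilon^2T/9$, and define
$$k(x,y)=\sum_{1\le|S|\le T}\frac{\chi_S(x)\chi_S(y)}{|S|}+\frac NM\,\mathbf 1\{x=y\}.$$
By the formula for the RKHS of a sum of kernels (Aronszajn, 1950),
$$[f]_k^2=\min\big\{\mathcal D(g)+M\|w\|_{\mathcal X}^2:\ g\in\mathcal V,\ f=g+w\text{ on }\mathcal X\big\}.\tag{10}$$

**Near-equality.** Let $[f]_k\le1$, with optimal decomposition $f=g+w$, and let $\varphi$ be 1-Lipschitz. After shifting $f$ and $\varphi$, we may assume $g\in\mathcal B$ and $\varphi(0)=0$. On $\mathcal X$,
$$\varphi\circ f=\Pi(\varphi\circ g)+w'+h,\qquad w'=\varphi\circ f-\varphi\circ g,\qquad h\in\mathcal R.$$
Here $\mathcal D(\Pi(\varphi\circ g))\le\mathcal D(g)$ and $|w'|\le|w|$. By (10), $[\Pi(\varphi\circ g)+w']_k\le1$. Also $[h]_k\le\sqrt M\,\|h\|_{\mathcal X}\le\varepsilon$. Thus $[\varphi\circ f]_k\le1+\varepsilon$, and Lemma 6 gives the two-sided bound.

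**Distance from resistance kernels.** Suppose $k'$ is a resistance kernel with $\mathrm{MMD}_{k'}\le\mathrm{MMD}_k\le K\,\mathrm{MMD}_{k'}$. By (8), $[f]_k\le[f]_{k'}\le K[f]_k$. Write $[\cdot]_{k'}^2$ as in (9), and let $\Sigma=\sum_{\{x,y\}}c_{xy}$. We bound $\Sigma$ from both sides.

The coordinate functions satisfy $[x_i]_k\le1$, and distinct points of $\mathcal X$ satisfy $\sum_i(x_i-y_i)^2\ge m$. Hence
$$m\Sigma\le\sum_{i=1}^m[x_i]_{k'}^2\le mK^2.$$

For the indicators, (10) gives $[\mathbf 1_x]^2_k\ge M\,\mathrm{dist}^2(\mathbf 1_x,\mathcal V|_{\mathcal X})$, with distance measured in $\|\cdot\|_{\mathcal X}$. The functions $\sqrt N\,\mathbf 1_x$ form an orthonormal basis, so these squared distances sum to $1-\dim(\mathcal V|_{\mathcal X})/N$. Hence
$$2\Sigma=\sum_x[\mathbf 1_x]^2_{k'}\ge M(1-R/N)\ge M/2.$$

Together these give $K^2\ge M/4=\varepsilon^2T/36$, which proves $\Delta(k)\ge c\,\varepsilon\sqrt{\log N}$.

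**An example with $\Delta(k)=\infty$.** For fixed $\varepsilon$, take finite examples $(\mathcal X_j,k_j)$ with $\Delta(k_j)\ge j$. Let $\psi_j:\mathcal X_j\to\mathcal H_j$ be their feature maps, and fix $o_j\in\mathcal X_j$. In $\bigoplus_j\mathcal H_j$, let
$$\mathcal X=\bigcup_ja_j\big(\psi_j(\mathcal X_j)-\psi_j(o_j)\big),$$
where $a_j>0$ makes the $j$-th piece have diameter at most $1/j$. Let $k$ be the inner product.

Then Assumptions 1 and 2 hold, and $[f]_k^2=\sum_ja_j^{-2}\,[f|_{\mathcal X_j}]^2_{k_j}$. Lemma 6 therefore applies with $C=1+\varepsilon$. Restrictions and positive multiples of resistance kernels are resistance kernels, so $\Delta(k)\ge\Delta(k_j)$ for every $j$. ∎

### A.5 Proof of Corollary 1 and Connection 1

*Proof of Corollary 1.* For (a), let $\tau=2C(\alpha/2)\,\kappa\,n^{-1/2}$. By (2) and the triangle inequality, the empirical KQD is within $\tau$ of its population value with probability at least $1-\alpha$. Rejecting when it exceeds $\tau$ gives level $\alpha$, and power at least $1-\alpha$ whenever $\varepsilon_j>2\tau$.

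For (b), let $\psi'$ be the feature map of $k'$. Since $P^{(j)}\to Q$ weakly, we can couple $X\sim P^{(j)}$ with $X'\sim Q$ so that $\mathbb E\,d_{k'}(X,X')^2\to0$. Draw $n_j$ independent copies of this pair, and an independent sample from $Q$. Let $S_j$ and $S_j'$ be $\sqrt{n_j}$ times the empirical MMD between that sample and the $X$-sample or the $X'$-sample, respectively. Then
$$\mathbb E(S_j-S_j')^2\le\frac1{n_j}\,\mathbb E\Big\|\sum_i\big(\psi'(X_i)-\psi'(X_i')\big)\Big\|^2\le\mathbb E\,d_{k'}(X,X')^2+n_j\,\mathrm{MMD}^2_{k'}(P^{(j)},Q),$$
which tends to zero by (3).

By the central limit theorem in Hilbert space, $S'_j$ converges in law to the norm of a centred Gaussian vector $Z$. Hence so does $S_j$.

If $Z$ is not almost surely zero, $\|Z\|$ has a continuous distribution function. The distribution functions of $S_j$ and $S_j'$ then converge to it uniformly. So, for any thresholds, the power differs by $o(1)$ from the rejection probability at $(Q,Q)$.

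If $Z=0$, then $\psi'$ is $Q$-almost surely constant. Since $P^{(j)}\le2Q$, both statistics vanish almost surely, and the two rejection probabilities are equal. ∎

*Proof of Connection 1.* For unit-norm $u$,
$$W_1(u\#P,u\#Q)=\int_{-\kappa}^{\kappa}\big|(P-Q)\{u>t\}\big|\,\mathrm dt.$$
By the Cauchy–Schwarz inequality,
$$\text{e-KQD}_1(P,Q)^2\le2\kappa\;\mathbb E_{u\sim\gamma}\int_{-\kappa}^{\kappa}\big((P-Q)\{u>t\}\big)^2\,\mathrm dt.$$
Since $\int_{-\kappa}^\kappa\mathbf 1\{u(x)>t\}\,\mathbf 1\{u(y)>t\}\,\mathrm dt=\kappa+\min\{u(x),u(y)\}$, the function $k'$ is a kernel and the right side equals $2\kappa\,\mathrm{MMD}^2_{k'}(P,Q)$. This kernel is continuous by dominated convergence, so (3) applies to it. ∎
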